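# Exact Regret and Equilibrium Convergence of Discrete-Time Replicator Dynamics in the Sequence Form

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sequence-form replicator dynamics (SFRD) simulate selection in an extensive-form game without building its normal form. Lanctot bounded the regret of discrete-time SFRD by a sum over information sets, under a restriction on the payoffs, and inferred convergence in zero-sum games. In this paper, we determine the worst-case regret. For positive payoffs in $[m,M]$ and a uniform start over the set $S$ of reduced pure strategies, the average regret is at most $m+M-2\sqrt{mM}\,|S|^{-1/(2T)}$, and this is asymptotically exact. Shifting the payoffs gives regret $\sqrt{T\ln|S|}$, the optimal order. With fixed payoffs, however, the average strategies can fail to converge. We show that convergence is restored when individuals inherit realization plans. The same selection rule, with no step size, then has regret $O(\sqrt{T\ln T})$ in self-play in every two-player zero-sum game. With sampled opponents, the regret falls to $\tilde O(T^{1/4})$ at all but a vanishing fraction of times. If the equilibrium is unique or fully mixed, this holds at all times, and the current strategies converge too.

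**Categories and Subject Descriptors:** I.2.11 [Distributed Artificial Intelligence]: Multiagent systems

**General Terms:** Algorithms, Theory

**Keywords:** Replicator dynamics; regret; sequence form; zero-sum games; universal portfolios

## 1. INTRODUCTION

The discrete-time replicator equation multiplies the share of each type by the ratio of its payoff to the population average. It has no learning rate and makes no predictions. Gatti, Panozzo and Restelli [11] adapted it to the sequence form [17]. Lanctot [18] bounded the regret of the resulting dynamics, SFRD, by treating each information set as a separate learner. We know of no later improvement of that bound.

Much more is known about designed algorithms. Kernelized multiplicative weights has regret $O(\sqrt{T\ln|S|})$ [9], and this order is optimal on every decision tree [21]. In zero-sum self-play, optimistic [9] and alternating [19] updates give average strategies with error $\tilde O(1/T)$. Current strategies can converge at rate $\tilde O(t^{-1/2})$ when sampled actions are observed [13].

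Results for simultaneous updates with fixed parameters and no prediction are weaker. Replicator and multiplicative-weights orbits move away from interior equilibria [1, 2]. Hedge suffers self-play regret $\Omega(\sqrt T)$ in some $2\times2$ game whatever its learning rate [6]. Fixed-step gradient descent has worst-case regret $\Theta(\sqrt T)$ in $2\times2$ zero-sum games [3]. Dekel and Scotchmer [8] found that inheritance matters: strategies that are never best responses can survive the discrete replicator equation, but not when mixed strategies are heritable.

We begin by replacing Lanctot's bound with an asymptotically exact one. It needs only positive payoffs, and its non-vanishing term does not depend on the size of the game. We also show that this term reflects a real failure of convergence, even in $2\times2$ zero-sum games. We then prove that the replicator equation with heritable realization plans converges on average in every zero-sum game. With sampled opponents it passes below the $\sqrt T$ regret scale. It remains slower than optimistic methods, but we know of no earlier guarantee of either kind for the replicator equation with fixed payoffs.

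## 2. GAME THEORY BACKGROUND

We consider finite $n$-player games with perfect recall, possibly with chance moves. Player $i$ has information sets $\mathcal I_i$, with actions $A(I)$ at $I$. A **choice** is a pair $q=(I,a)$. We write $q^-$ for the player's last choice before $I$, or $\emptyset$ if there is none.

A **realization plan** is a nonnegative vector $x$ with $x(\emptyset)=1$ in which the weights of the choices $q$ at each information set sum to $x(q^-)$. The plans form a polytope $X_i$, and the expected payoff $u_i$ is affine in each player's plan [17]. The vertices of $X_i$ form the set $S_i$ of **reduced pure strategies**. We write $q\in s$ if $q\ne\emptyset$ and $s(q)=1$.

A plan $x$ is **fully mixed** if all its weights are positive. It then defines a distribution on $S_i$ with mean $x$:
$$\rho_x(s)=\prod_{q\in s}\frac{x(q)}{x(q^-)}.$$

We use **zero-sum** to include constant-sum. In a two-player zero-sum game, $j$ is the opponent of $i$, and $u_i(x,y)$ lists player $i$'s plan first. Let $v_i$ be player $i$'s value and $X_i^*$ the set of plans that guarantee it. Put $e_i(y)=\max_xu_i(x,y)-v_i\ge0$. The **exploitability** of a profile is $\operatorname{gap}(x_1,x_2)=e_1(x_2)+e_2(x_1)$.

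### 2.1 Sequence-Form Replicator Dynamics

Let $g_qx$ be the plan that makes $q$ and the choices leading to it with probability one, and behaves like $x$ elsewhere [11, Algorithm 1]. In particular, $g_\emptyset x=x$. Let $f_t$ be player $i$'s payoff function on $X_i$ against the opponents' plans at time $t$. For positive payoffs, discrete-time SFRD is
$$x_i(q,t+1)=x_i(q,t)\,\frac{f_t(g_qx_i(t))}{f_t(x_i(t))}.\tag{1}$$
It maps fully mixed plans to fully mixed plans [11, 18].

### 2.2 Regret Minimization

The **regret** of player $i$ is
$$R_i^T=\max_{s\in S_i}\sum_{t=1}^T\big(f_t(s)-f_t(x_i(t))\big),$$
and $\bar R_i^T=R_i^T/T$. In a zero-sum game, the time-averaged profile $\bar x(T)$ has exploitability $\bar R_1^T+\bar R_2^T$.

Lanctot's main theorem [18, Theorem 5] assumes that, at every information set and time, the spread of the values $f_t(g_{(I,a)}x_i(t))$ is at most half their maximum. Its conclusion is
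$$\bar R_i^T\le\frac{\Delta_i|\mathcal I_i|}{\eta^*T}\Big(\ln|A_i|+(\eta^*)^2Q_{\min}\Big).\tag{2}$$
Here $\Delta_i$ is the payoff range, $|A_i|=\max_I|A(I)|$, and $\eta^*$ is an effective learning rate set by the payoffs. The quantity $Q_{\min}$ is a sum of squared losses and can grow linearly in $T$.

## 3. REGRET AND CONVERGENCE OF THE DYNAMICS

Section 3.1 treats Equation 1 against arbitrary opponents. Sections 3.2 and 3.3 treat zero-sum self-play and can be read independently of it.

### 3.1 The Regret of SFRD

We follow the probability of a whole pure strategy, as in the analysis of expert algorithms [10]. The difficulty is that Equation 1 changes this probability by a product with one factor for each choice in the strategy. The following inequality bounds the product regardless of the number of factors.

**Lemma 1.** *Let $f:X_i\to[m,M]$ be affine, with $m>0$. For every fully mixed $x$ and every $s\in S_i$,*
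$$P:=f(x)\prod_{q\in s}\frac{f(g_qx)}{f(g_{q^-}x)}\ \ge\ \frac{mM}{m+M-f(s)}.$$

*Proof.* For $z\in[m,M]$,
$$\frac{m+M-z}{mM}=\frac1z\Big[1+\Big(\frac zm-1\Big)\Big(1-\frac zM\Big)\Big].$$
Shrinking $[m,M]$ therefore strengthens the claim, so we may take $m=\min f$ and $M=\max f$.

By perfect recall, the player's information sets form a forest. We use induction on its size. If it is empty, $f$ is constant and equality holds.

Suppose the forest has one root $I$, at which $s$ takes action $a$. The factor for $(I,a)$ replaces $f(x)$ by $f(g_{(I,a)}x)$. So $P$ equals the corresponding expression for the forest below $(I,a)$, with $f$ restricted to plans that take $a$ with probability one. The induction hypothesis applies.

Otherwise, split the forest into two nonempty forests. Then $X_i$ is a product of two polytopes, and $f$ is additive across them. Scale $f$ so that $f(x)=1$. For $k=1,2$, let $f_k$ be $f$ as a function of component $k$, with the other component fixed as in $x$. Write its range as $[1-a_k,1+b_k]$ and its value at $s$ as $1+b_k-a_k-c_k$. Then $a_k,b_k\ge0$ and $c_k\in[-a_k,b_k]$. Additivity gives
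$$m=1-a_1-a_2,\qquad M=1+b_1+b_2,\qquad m+M-f(s)=1+c_1+c_2.$$
The product $P$ splits over the two forests, so by induction
$$P\ge\prod_{k=1}^2\frac{(1-a_k)(1+b_k)}{1+c_k}=\frac{mM}{m+M-f(s)}\cdot\frac{\Gamma(-a_1,-a_2)\,\Gamma(b_1,b_2)}{\Gamma(c_1,c_2)},$$
where
$$\Gamma(y,z)=\frac{(1+y)(1+z)}{1+y+z}=1+\frac{yz}{1+y+z}.$$

Both $\Gamma(-a_1,-a_2)$ and $\Gamma(b_1,b_2)$ are at least 1. If $c_1c_2\le0$, then $\Gamma(c_1,c_2)\le1$. For the other cases, note that $\Gamma$ is symmetric and that $\partial_y\Gamma=z(1+z)/(1+y+z)^2$ has the sign of $z$. Thus $\Gamma(c_1,c_2)\le\Gamma(b_1,b_2)$ if both $c_k$ are positive, and $\Gamma(c_1,c_2)\le\Gamma(-a_1,-a_2)$ if both are negative. In every case the ratio of $\Gamma$ terms is at least 1. □

Two quantities enter the regret bound:
$$K=\max_{s\in S_i}\ln\frac1{\rho_{x_i(1)}(s)},\qquad D_T=\min_{s\in S_i}\sum_{t=1}^T\big(\max f_t-f_t(s)\big).$$
The start used in [18], uniform at each information set, has $K\le|\mathcal I_i|\ln|A_i|$. Weighting each action by its number of reduced pure continuations makes $\rho_{x_i(1)}$ uniform and gives $K=\ln|S_i|$.

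**Theorem 1.** *Let player $i$ follow Equation 1 from a fully mixed plan, with payoffs in $[m,M]$ and $m>0$. Against any opponents and for every $T$,*
$$\bar R_i^T\ \le\ m+M-2\sqrt{mM}\,e^{-K/(2T)}\ \le\ \big(\sqrt M-\sqrt m\big)^2+\frac{\sqrt{mM}\,K}{T}.\tag{3}$$
*Moreover, $R_i^T\le MK+(M/m-1)D_T$.*

*Proof.* Let $s$ be best in hindsight, and let $[m_t,M_t]$ be the range of $f_t$. Equation 1 multiplies $x(q)/x(q^-)$ by $f_t(g_qx)/f_t(g_{q^-}x)$. By Lemma 1,
$$\frac{\rho_{x_i(t+1)}(s)}{\rho_{x_i(t)}(s)}\ge\frac{m_tM_t}{(m_t+M_t-f_t(s))\,f_t(x_i(t))},\tag{4}$$
and the same holds with $m,M$ in place of $m_t,M_t$. The product of the left sides over $t\le T$ is at most $e^K$.

Hence the $2T$ numbers $m+M-f_t(s)$ and $f_t(x_i(t))$ have geometric mean at least $\sqrt{mM}e^{-K/(2T)}$. Their arithmetic mean is $(m+M-\bar R_i^T)/2$. This proves the first inequality in (3), and $e^{-z}\ge1-z$ gives the second.

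By $1-1/z\le\ln z\le z-1$, the logarithm of the right side of (4) is at least
$$\frac{M_t-f_t(x_i(t))}{M}-\frac{M_t-f_t(s)}{m}.$$
Summing gives $(R_i^T+D_T)/M-D_T/m\le K$, which is the last claim. □

**Corollary 1.** *Let the payoffs lie in $[0,1]$ and let $K=\ln|S_i|>0$. Run SFRD after adding to all payoffs the constant $c>0$ with $c(c+1)=T/(4K)$. Then $R_i^T\le\sqrt{T\ln|S_i|}$.*

*Proof.* The shift does not change payoff differences. With $h=\sqrt{c(c+1)}$, we have $(\sqrt{c+1}-\sqrt c)^2=(\sqrt{c+1}+\sqrt c)^{-2}\le1/(4h)$. So (3) gives $R_i^T\le T/(4h)+hK=\sqrt{TK}$. □

When $\eta^*$ is of order $\Delta_i/M$ and $Q_{\min}$ is of order $T$, the non-vanishing term in (2) is of order $|\mathcal I_i|\Delta_i^2/M$. In (3) it is $\Delta_i^2/(\sqrt M+\sqrt m)^2$. The factor $|\mathcal I_i|$ is gone, and Section 4.1 shows that the remaining constant is exact.

For every decision tree and $T\ge C\ln^{14}(|S_i|+1)$, with $C$ universal, every learner can be forced to suffer expected regret $\Omega(\sqrt{T\ln|S_i|})$ [21]. SFRD with shifted payoffs is therefore optimal up to a universal constant.

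### 3.2 Heritable Realization Plans

The shift in Corollary 1 depends on the horizon, and Section 4.2 shows that no fixed payoff interval guarantees convergence. We now keep the payoffs fixed and let each individual carry a realization plan.

Consider a two-player zero-sum game with positive payoffs. Scaling does not affect fitness ratios, so assume $u_1+u_2=1$. All payoffs then lie in $(0,1)$, and $v_1+v_2=1$.

**Definition 1.** *Population $i$ is a probability measure $\mu_i^t$ on $X_i$ with mean $x_i(t)$, and $\mu_i^1$ is uniform. In generation $t$ it faces a plan $y_i(t)\in X_j$. The **plan replicator dynamics** (PRD) are*
$$\mu_i^{t+1}(dx)=\frac{u_i(x,y_i(t))}{u_i(x_i(t),y_i(t))}\,\mu_i^t(dx).\tag{5}$$
*In **exact PRD**, $y_i(t)=x_j(t)$.*

Equation 5 is the replicator equation with heritable mixed strategies, as in [8]. It is also Cover's universal portfolio [7] on the polytope $X_i$.

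Put $d=\max(\dim X_1,\dim X_2,1)$ and $\Lambda_t=1+d\ln(t+1)$, and define
$$L_i^t(x)=\sum_{\tau\le t}\ln\frac{u_i(x,y_i(\tau))}{v_i},\qquad \ell_i^t=\max_{X_i}L_i^t,\qquad Z_i^t=\prod_{\tau\le t}\frac{u_i(x_i(\tau),y_i(\tau))}{v_i}.$$
The function $L_i^t$ is concave, and $\mu_i^{t+1}$ has density $e^{L_i^t}/Z_i^t$ with respect to $\mu_i^1$.

Part (a) below is Cover's bound, with the proof of Blum and Kalai [4]. Part (b) uses the logarithmic inequality behind Polynomial Weights [5]. Orabona and Jun [20] use portfolio regret in a similar way to control sums. Hazan [14] earlier applied logarithmic-regret algorithms to logarithms of game payoffs, against a separation oracle.

**Lemma 2.** *For any sequence $y_i(\tau)$ and any $x^*\in X_i^*$, the following hold.*

*(a) $0\le L_i^t(x^*)\le\ell_i^t\le\ln Z_i^t+\Lambda_t$.*

*(b) Let $x\in X_i$, $\lambda\in[0,\frac12]$ and $w_\tau(x)=u_i(x,y_i(\tau))/v_i-1$. Then*
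$$L_i^t\big((1-\lambda)x^*+\lambda x\big)\ge\lambda\sum_{\tau\le t}w_\tau(x)-\lambda^2\sum_{\tau\le t}w_\tau(x)^2.$$

*(c) If $L_i^t(\hat x)\ge\ell_i^t-k$ and $\lambda=1/(2d+2k)$, then $\mu_i^{t+1}\big((1-\lambda)X_i+\lambda\hat x\big)\ge\frac12$.*

*(d) $\sum_{\tau\le t}\big(u_i(x_i(t+1),y_i(\tau))-u_i(x^*,y_i(\tau))\big)^2\le4(\ell_i^t+\Lambda_t)$.*

*Proof.* We drop the indices on $L$, $\ell$ and $Z$.

(a) Every term of $L(x^*)$ is nonnegative. Let $\hat x$ maximize $L$ and put $\lambda=1/(t+1)$. The set $(1-\lambda)\hat x+\lambda X_i$ has $\mu_i^1$-measure at least $\lambda^d$. On it, positivity of the payoffs gives $e^L\ge(1-\lambda)^te^\ell\ge e^{\ell-1}$. Hence $Z=\int e^L\,d\mu_i^1\ge e^{\ell-\Lambda_t}$.

(b) Term $\tau$ is at least $\ln(1+\lambda w_\tau(x))$, and $\ln(1+z)\ge z-z^2$ for $z\ge-\frac12$.

(c) By concavity, $L((1-\lambda)x+\lambda\hat x)\ge L(x)-\lambda k$ for all $x$. A change of variables shows that the set has mass at least $(1-\lambda)^de^{-\lambda k}\ge1-\lambda(d+k)=\frac12$.

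(d) Jensen's inequality, nonnegativity of relative entropy, and (a) give
$$L(x_i(t+1))\ge\int L\,d\mu_i^{t+1}\ge\ln Z\ge\ell-\Lambda_t.$$
For $a,b\in(0,1]$, strong concavity gives $\ln\frac{a+b}2\ge\frac12(\ln a+\ln b)+\frac18(a-b)^2$. Let $Q$ be the sum in (d). Evaluating $L$ at the midpoint of $x_i(t+1)$ and $x^*$ gives $\ell\ge\frac12(\ell-\Lambda_t)+Q/8$. □

**Theorem 2.** *In every two-player zero-sum game with positive payoffs, exact PRD satisfies, for all $T$,*
$$\operatorname{gap}(\bar x(T))\le2\sqrt{\frac{\Lambda_T}{v_1v_2T}},\qquad R_i^T\le2\sqrt{\frac{T\Lambda_T}{v_i}}+\Lambda_T.$$

*Proof.* Let $e_i=e_i(\bar x_j(T))$ and let $x$ be a best response to $\bar x_j(T)$. Then $\sum_tw_t(x)=Te_i/v_i$ and $|w_t(x)|\le1/v_i$. Lemma 2(b) with $\lambda=v_ie_i/2$ gives $\ell_i^T\ge Te_i^2/4$. By $\ln z\le z-1$ and Lemma 2(a),
$$\sum_{t\le T}\big(u_i(x_i(t),x_j(t))-v_i\big)\ge v_i\ln Z_i^T\ge v_i\Big(\frac{Te_i^2}4-\Lambda_T\Big).\tag{6}$$
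The left sides for the two players sum to zero, so $v_1e_1^2+v_2e_2^2\le4\Lambda_T/T$. The first claim follows from Cauchy–Schwarz, since $1/v_1+1/v_2=1/(v_1v_2)$. The second follows because $R_i^T$ equals $Te_i$ minus the left side of (6). □

The mechanism is the one biologists call bet-hedging [22]. Selection over discrete generations rewards the geometric mean of fitness. It therefore penalizes fluctuating payoffs, while an optimal plan never earns less than the value.

### 3.3 Sampled Opponents

Fix $\beta\in[\frac14,\frac12]$ and let $N_t=\lceil t^{1-2\beta}\rceil$. In **sampled PRD**, we draw $N_t$ individuals independently from $\mu_j^t$, and each individual $y$ draws a pure strategy from $\rho_y$. Let $\pi_j^t$ be the empirical distribution of these pure strategies, and $p_j^t$ its expectation given the past. Population $i$ faces
$$y_i(t)=\sum_{s\in S_j}\pi_j^t(s)\,s,$$
whose conditional mean is $x_j(t)$. Chance moves are still averaged, and regret is still measured between the mean plans.

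In this subsection, bounds hold almost surely for $t\ge2$. Constants, including those written $c>0$, may depend on the game and the sample path. The notation $\tilde O$ also hides a game-dependent power of $\ln t$.

We use three standard facts.

1. If $\xi_t$ is bounded and adapted, with conditional variance at most $1/N_t$, then
$$\sum_{\tau\le t}\big(\xi_\tau-\mathbb E[\xi_\tau\mid\text{past}]\big)=O(t^\beta\ln t).\tag{7}$$
Indeed, dividing term $\tau$ by $\tau^\beta\ln(\tau+1)$ gives an $L^2$-bounded martingale, and Kronecker's lemma applies.

2. Every zero-sum matrix game has an equilibrium in which each player's support is exactly the set of pure best responses to the other's strategy [12]. Apply this to $S_1\times S_2$. Call the supports $E_i$ and the corresponding plans $x_i^\circ$. Then $u_i(x_i^\circ,s)=v_i$ for $s\in E_j$, and $u_i(x_i^\circ,s)>v_i$ for $s\notin E_j$.

3. If an affine map $r$ has a zero in a polytope $X$, then every $x\in X$ is within $C\|r(x)\|$ of such a zero, for a constant $C$ [16].

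**Lemma 3.** *For both players, each of $\ell_i^t$, $\sum_{\tau\le t}\pi_i^\tau(S_i\setminus E_i)$ and $\sum_{\tau\le t}p_i^\tau(S_i\setminus E_i)$ is $O(\ln t)$.*

*Proof.* Let $W_t=(Z_1^t)^{v_1}(Z_2^t)^{v_2}$. The weighted inequality of arithmetic and geometric means gives
$$W_t/W_{t-1}\le u_1(x_1(t),y_1(t))+u_2(x_2(t),y_2(t)).$$
The right side has conditional mean 1. So $W_t$ is a positive supermartingale and is almost surely bounded. By Lemma 2(a), $v_1\ell_1^t+v_2\ell_2^t\le\ln W_t+\Lambda_t$, and both terms on the left are nonnegative. This proves the first bound.

Since $\ln(u/v)\ge u-v$ for $0<v\le u\le1$, Fact 2 gives
$$\ell_j^t\ge L_j^t(x_j^\circ)\ge c\sum_{\tau\le t}\pi_i^\tau(S_i\setminus E_i).$$
This proves the second bound. Finally, $e^{-z}\le1-z/2$ on $[0,1]$, so
$$\exp\sum_{\tau\le t}\Big(\tfrac12p_i^\tau(S_i\setminus E_i)-\pi_i^\tau(S_i\setminus E_i)\Big)$$
is a positive supermartingale. Its boundedness gives the third. □

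Define $r_i(x)=(u_i(x,s)-v_i)_{s\in E_j}$. The next lemma shows that sampling drives this vector to zero.

**Lemma 4.** *For both players, $\|r_i(x_i(t))\|=\tilde O(t^{-\beta})$.*

*Proof.* Let $z_\tau$ be the vector $\pi_j^\tau$ restricted to $E_j$. Put $G_t=\sum_{\tau\le t}z_\tau z_\tau^\top$ and $r=r_i(x_i(t+1))$. The quantity
$$u_i(x_i(t+1),y_i(\tau))-u_i(x_i^\circ,y_i(\tau))$$
differs from $z_\tau^\top r$ by at most $\pi_j^\tau(S_j\setminus E_j)$. Lemmas 2(d) and 3 therefore give
$$r^\top G_tr=O(\ln t).\tag{8}$$

It remains to bound $G_t$ from below. For $\tau\le t$, apply Lemma 2(c) to population $j$, with $\hat x=x_j^\circ$ and $k=\ell_j^{\tau-1}$. At least half the mass of $\mu_j^\tau$ lies on plans $y$ with $y\ge(c/\ln t)\,x_j^\circ$ in every coordinate. If $s\in E_j$, then $x_j^\circ(q)>0$ for all $q\in s$. Since $\rho_y(s)\ge\prod_{q\in s}y(q)$, we obtain
$$p_j^\tau(s)\ge c\,(\ln t)^{-|\mathcal I_j|}\qquad(s\in E_j,\ \tau\le t).$$

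With $p$ the restriction of $p_j^\tau$ to $E_j$,
$$\mathbb E[z_\tau z_\tau^\top\mid\text{past}]=\Big(1-\frac1{N_\tau}\Big)pp^\top+\frac{\operatorname{diag}(p)}{N_\tau}.$$
Each coordinate of $z_\tau$ lies in $[0,1]$ and has conditional variance at most $1/(4N_\tau)$. So each entry of $z_\tau z_\tau^\top$ has conditional variance at most $1/N_\tau$, and (7) applies entrywise. As $\sum_{\tau\le t}1/N_\tau=\Theta(t^{2\beta})$, the least eigenvalue of $G_t$ is at least
$$c\,t^{2\beta}(\ln t)^{-|\mathcal I_j|}-O(t^\beta\ln t).$$
Together with (8), this proves the lemma. □

These estimates give our strongest convergence result.

**Theorem 3.** *In every two-player zero-sum game with positive payoffs, sampled PRD almost surely satisfies the following.*

*(a) The distance from $x_i(t)$ to the affine hull of $X_i^*$ is $\tilde O(t^{-\beta})$.*

*(b) There is a set $B$ of times, with $|B\cap[1,T]|=O(\sqrt T\ln^2T)$, such that for $T\notin B$,*
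$$R_i^T\le\tilde O(T^\beta),\qquad\operatorname{gap}(\bar x(T))=\tilde O(T^{\beta-1}).$$

*(c) If the game has a unique equilibrium in realization plans, or has a fully mixed equilibrium, then $B$ can be taken empty and $\operatorname{gap}(x(t))=\tilde O(t^{-\beta})$.*

*Proof.* (a) Let $P_i=\{x\in X_i:r_i(x)=0\}$, which contains $x_i^\circ$. By Lemma 4 and Fact 3, $x_i(t)$ is within $\tilde O(t^{-\beta})$ of $P_i$. If $x\in P_i$, Fact 2 shows that $x_i^\circ+\epsilon(x-x_i^\circ)\in X_i^*$ for small $\epsilon>0$. So $P_i$ lies in the affine hull of $X_i^*$.

(b) By (7), replacing $x_j(t)$ with $y_i(t)$ changes the regret by $O(T^\beta\ln T)$. By Lemma 2(a),
$$\sum_{t\le T}\big(v_i-u_i(x_i(t),y_i(t))\big)\le-v_i\ln Z_i^T\le\Lambda_T.$$
Hence
$$R_i^T\le v_i\max_{s\in S_i}\sum_{t\le T}w_t(s)+O(T^\beta\ln T).\tag{9}$$

First let $s\in E_i$, and write
$$v_iw_t(s)=\big[u_i(s,x_j(t))-v_i\big]+\big[u_i(s,y_i(t))-u_i(s,x_j(t))\big].$$
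The first bracket is a coordinate of $-r_j(x_j(t))$, so its squares sum to $\tilde O(T^{1-2\beta})$. The square of the second bracket lies in $[0,1]$ and has conditional mean, hence also conditional variance, at most $1/N_t$. By (7), these squares sum to $O(T^{2\beta})$. Since $\beta\ge\frac14$, we get $\sum_tw_t(s)^2=\tilde O(T^{2\beta})$. Lemma 2(b) with $\lambda=T^{-\beta}/2$ now gives
$$\sum_{t\le T}w_t(s)\le\frac{\ell_i^T}\lambda+\lambda\sum_{t\le T}w_t(s)^2=\tilde O(T^\beta).$$

Let $B$ be the set of times $T$ at which $\sum_{t\le T}w_t(s)\ge0$ for some player $i$ and some $s\notin E_i$. For $T\notin B$, (9) gives both claimed bounds.

To count $B$, put $\phi_i(x)=v_i-u_i(x,x_j^\circ)$. This affine function vanishes on $E_i$ and lies in $(0,1)$ on $S_i\setminus E_i$. So $0\le\phi_i(x_i(t))\le p_i^t(S_i\setminus E_i)$, and Lemma 3 gives
$$\sum_{t\le T+1}\phi_i(x_i(t))=O(\ln T).\tag{10}$$
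Suppose $t\in B$ with $t\ge2$, as witnessed by $i$ and $s$. Put $\lambda=1/(2\sqrt t)$ and $\hat x=(1-\lambda)x_i^\circ+\lambda s$. Lemma 2(b) gives $L_i^t(\hat x)\ge-1/(4v_i^2)$, so Lemma 2(c) applies with $k=O(\ln t)$. As $\phi_i\ge0$ on $X_i$,
$$\phi_i(x_i(t+1))\ge\frac{\phi_i(\hat x)}{4(d+k)}\ge\frac c{\sqrt t\,\ln t}.$$
By (10), there are $O(\sqrt T\ln^2T)$ such times up to $T$.

(c) If the equilibrium is unique, then $P_i=X_i^*=\{x_i^\circ\}$ and $x_j(t)\to x_j^\circ$. For $s\notin E_i$, (7) shows that the average of $w_t(s)$ tends to $-\phi_i(s)/v_i<0$. So $B$ is finite and can be absorbed into the constants.

If an equilibrium is fully mixed, its distributions $\rho$ have full support. Every pure strategy of $i$ is then a best response to $x_j^\circ$, so $E_i=S_i$ for both players. Thus $B$ is empty and $P_i=X_i^*$.

In both cases $x(t)$ is within $\tilde O(t^{-\beta})$ of $X_1^*\times X_2^*$. Exploitability is Lipschitz and vanishes on that set. □

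With $\lceil\sqrt t\rceil$ sampled opponents per generation, the regret bound is $\tilde O(T^{1/4})$ and the error of the average profile is $\tilde O(T^{-3/4})$. With one sampled opponent, part (c) gives current strategies with error $\tilde O(t^{-1/2})$.

Part (a) is also informative when equilibria differ only off the path of play. The distribution over terminal histories is affine in each plan. If all equilibria induce the same distribution, the distribution of current play therefore converges to it at rate $\tilde O(t^{-\beta})$.

## 4. EXAMPLES

We return to Equation 1 and show that Theorem 1 cannot be improved and that its convergence consequence needs the shift. Throughout, $0<m<M$ and $\Delta=M-m$.

### 4.1 Tightness of the Regret Bound

**Proposition 1.** *Let $0\le\kappa\le\ln(M/m)$ and $\epsilon>0$. For every sufficiently large $k$, there is a game with payoffs in $\{m,M\}$ and $K=\ln|S_1|=2\ln k$, and a sequence of opponent plans, such that*
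$$\bar R_1^T\ge m+M-2\sqrt{mM}\,e^{-\kappa/2}-\epsilon\qquad\text{whenever }\kappa T\le K.$$

*Proof.* The opponent picks a signal in $\{1,2\}$ and a sign. Player 1 sees only the signal and picks one of $k$ actions, initially uniformly. Under the plus sign, action 1 pays $M$ and the others pay $m$. Under the minus sign, these payoffs are exchanged.

Let $H_0=\sqrt{mM}e^{-\kappa/2}\in[m,M)$. Choose $H\in(H_0,M)$ with $H\le H_0+\epsilon/4$, and write $H=pm+(1-p)M$. In odd rounds the opponent plays $(1,+)$ with probability $p$ and $(2,-)$ otherwise. In even rounds the signals are exchanged. Always taking action 1 earns $m+M-H$ in every round.

Let $z_1,z_2$ be the probabilities of action 1 after the two signals. The payoff and the update of $(z_1,z_2)$ do not depend on $k$. As $(z_1,z_2)\to0$, player 1's payoff tends to $H$. The multiplier in Equation 1 tends to $M/H$ at the signal with the plus sign, and to $m/H$ at the other.

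Since $mM/H^2<e^\kappa$, there are $\theta>1$ and $\zeta\in(0,1)$ with $\theta^2mM/H^2\le e^{(1-\zeta)\kappa}$. Choose $\delta>0$ so that, when $z_1,z_2\le\delta$, the multipliers are at most $\theta$ times their limits and the payoff is at most $H+\epsilon/2$. If $z_1,z_2\le\delta$ in all rounds before $t\le T$, then in round $t$,
$$\max(z_1,z_2)\le\frac{\theta M}{Hk}\,e^{(1-\zeta)\kappa t/2}\le\frac{\theta M}H\,k^{-\zeta}.$$
For large $k$ this is at most $\delta$. By induction, the regret in each of the $T$ rounds is at least $m+M-2H-\epsilon/2$. □

Taking $T=\lfloor K/\kappa\rfloor$ matches the first bound in (3). Taking $\kappa=0$ shows that the worst-case long-run average regret is exactly $(\sqrt M-\sqrt m)^2$.

The case $\kappa=0$ also shows why Theorem 1 cannot be read off from the normal form. From the uniform start, the normal-form replicator equation earns payoffs whose product is at least $(m+M-H)^T/k^2$. Its long-run average payoff is thus at least $m+M-H$, which exceeds that of SFRD for small $\epsilon$. The equivalence in [11, 18] is valid for one step from $\rho_x$, but it cannot be iterated.

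### 4.2 Failure of Convergence in Self-Play

**Proposition 2.** *There is a $2\times2$ zero-sum game with payoffs in $[m,M]$ in which the average strategies of SFRD, from the uniform start, do not converge to the unique equilibrium.*

*Proof.* Let $\theta=m\Delta/(2M)$. Player 1's payoffs are
$$\begin{pmatrix}M&m\\m&m+\theta\end{pmatrix},$$
and the two players' payoffs sum to $m+M$. Let $x_t,y_t$ be the probabilities of the first actions, and $a_t,b_t$ their log-odds. The equilibrium is $x=y=p$, where $p=\theta/(\Delta+\theta)<\frac12$. Equation 1 becomes $a_{t+1}=a_t+\varphi(y_t)$ and $b_{t+1}=b_t-\chi(x_t)$, with
$$\varphi(y)=\ln\frac{m+\Delta y}{m+\theta(1-y)},\qquad\chi(x)=\ln\frac{M-\theta(1-x)}{M-\Delta x}.$$
Both functions increase strictly and vanish at $p$. Also, $\varphi''\le-\Delta^2/M^2+\theta^2/m^2<0$.

We first use a Hamiltonian argument in the style of [15, 2]. Let $F(a,b)$ have gradient $(\chi(x),\varphi(y))$ and vanish at the equilibrium. It is convex, and positive elsewhere. Each step is orthogonal to its gradient, so $F(a_t,b_t)$ never decreases. The orbit therefore avoids a neighborhood of $(p,p)$.

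Suppose both averages converge to $p$. We claim that $a_T/T\to0$. Otherwise, since $a_t$ has bounded increments, $x_t$ would tend uniformly to 0 or to 1 on a sequence of windows $[T,(1+\delta)T]$. This contradicts convergence of its average to $p$.

So the average of $\varphi(y_t)$ tends to zero. Strong concavity gives $\varphi(y)\le\varphi'(p)(y-p)-c(y-p)^2$ for some $c>0$. Hence the average of $(y_t-p)^2$ tends to zero. Along some subsequence, both $y_t$ and $y_{t+1}$ then tend to $p$. There $\chi(x_t)=b_t-b_{t+1}\to0$, so $(x_t,y_t)\to(p,p)$, a contradiction. □

When $M\le2m$, this game satisfies the hypothesis of (2). That hypothesis therefore does not imply convergence of the average strategies.

## 5. CONCLUSION AND FUTURE WORK

We have determined the worst-case regret of discrete-time SFRD for arbitrary positive payoffs. It has the optimal order after a payoff shift, but it need not be sublinear when the payoffs are fixed. When realization plans are heritable, the same selection rule converges on average in every zero-sum game. Sampling the opponents brings its regret bound down to $\tilde O(T^{1/4})$, outside a sparse set of times.

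Three questions remain open. We have not proved that the conclusion of Theorem 3(c) holds in all games, nor that current strategies converge without sampling. PRD also maintains a log-concave density rather than a single plan, and we do not know whether its guarantees can be obtained at the per-step cost of SFRD.

## 6. REFERENCES

[1] E. Akin and V. Losert. Evolutionary dynamics of zero-sum games. *Journal of Mathematical Biology*, 20:231–258, 1984.

[2] J. P. Bailey and G. Piliouras. Multiplicative weights update in zero-sum games. In *EC*, 2018.

[3] J. P. Bailey and G. Piliouras. Fast and furious learning in zero-sum games: Vanishing regret with non-vanishing step sizes. In *NeurIPS*, 2019.

[4] A. Blum and A. Kalai. Universal portfolios with and without transaction costs. *Machine Learning*, 35:193–205, 1999.

[5] N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66:321–352, 2007.

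[6] X. Chen and B. Peng. Hedging in games: Faster convergence of external and swap regrets. In *NeurIPS*, 2020.

[7] T. M. Cover. Universal portfolios. *Mathematical Finance*, 1:1–29, 1991.

[8] E. Dekel and S. Scotchmer. On the evolution of optimizing behavior. *Journal of Economic Theory*, 57:392–406, 1992.

[9] G. Farina, C.-W. Lee, H. Luo, and C. Kroer. Kernelized multiplicative weights for 0/1-polyhedral games. In *ICML*, 2022.

[10] Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55:119–139, 1997.

[11] N. Gatti, F. Panozzo, and M. Restelli. Efficient evolutionary dynamics with extensive-form games. In *AAAI*, 2013.

[12] A. J. Goldman and A. W. Tucker. Theory of linear programming. In *Linear Inequalities and Related Systems*. Princeton University Press, 1956.

[13] S. Hait, P. Li, H. Luo, and M. Zhang. Near-optimal last-iterate convergence for zero-sum games with bandit feedback and opponent actions. arXiv:2605.09363, 2026.

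[14] E. Hazan. Approximate convex optimization by online game playing. arXiv:cs/0610119, 2006.

[15] J. Hofbauer. Evolutionary dynamics for bimatrix games: A Hamiltonian system? *Journal of Mathematical Biology*, 34:675–688, 1996.

[16] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49:263–265, 1952.

[17] D. Koller, N. Megiddo, and B. von Stengel. Fast algorithms for finding randomized strategies in game trees. In *STOC*, 1994.

[18] M. Lanctot. Further developments of extensive-form replicator dynamics using the sequence-form representation. In *AAMAS*, 2014.

[19] T. Nan and C. Kroer. Logarithmic regret for alternating mirror descent. arXiv:2611.05243, 2026.

[20] F. Orabona and K.-S. Jun. Tight concentrations and confidence sequences from the regret of universal portfolio. *IEEE Transactions on Information Theory*, 70, 2024.

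[21] A. Soleymani, Z. Fan, L. J. Ratliff, P. Jaillet, and G. Farina. Tropical Gaussian anticoncentration: Optimal instance-dependent bounds for online learning in extensive-form games. arXiv:2611.11877, 2026.

[22] J. Starrfelt and H. Kokko. Bet-hedging—a triple trade-off between means, variances and correlations. *Biological Reviews*, 87:742–755, 2012.
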